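# Fast Mixing of SGD with Normalization and Weight Decay: A Short Proof by Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the fast mixing theorem of Li, Wang and Yu [1] for stochastic gradient descent (SGD) with weight decay on a scale-invariant loss. After weight decay is removed by an exact change of variables, the limiting diffusion is self-similar and its norm is strictly increasing. With the logarithm of the norm as the clock, its direction is an elliptic diffusion on a compact manifold, and mixing follows from one application of Girsanov's theorem. The diffusion limit is also proved directly, for SGD and its SDE approximation at once. The proof uses neither Katzenberger's theorem nor hypoellipticity, control theory or analyticity. It holds whenever the learning rate tends to zero and the weight decay factor stays bounded, and it gives an exponential rate of convergence to equilibrium.

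## 1 Introduction

Normalization layers make the output of a network depend only on the direction of its parameter. The norm still matters during training, because it sets the effective step size. Weight decay (WD) shrinks the norm and gradient noise enlarges it. With learning rate (LR) $\eta>0$ and WD factor $\lambda>0$, the algorithm SGD+WD is

$$x_{\eta,\lambda}(k+1)=(1-\eta\lambda)x_{\eta,\lambda}(k)-\eta\nabla L_{\xi_k}(x_{\eta,\lambda}(k)),\tag{1}$$

where $L_1,\dots,L_\Xi$ are the sample losses and the $\xi_k$ are independent and uniform on $\{1,\dots,\Xi\}$.

The *Fast Equilibrium Conjecture* of Li, Lyu and Arora [2] predicts that the network forgets its initialization within $\widetilde O(1/(\eta\lambda))$ steps. Li, Wang and Yu [1] proved a version of it near a manifold of minimizers. They first obtain a limiting diffusion from Katzenberger's theorem [4]. That diffusion has no noise in the radial direction, so they prove its ergodicity by the theory of degenerate diffusions. This requires finding the invariant control set and verifying Hörmander's condition, in two cases, one of which uses analyticity.

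The following observation makes that theory unnecessary.

> *Without weight decay the norm only increases, so the coordinate that carries no noise can serve as time.*

### 1.1 Our Results

Let $L=\frac1\Xi\sum_iL_i$, let $\sigma$ be the matrix with columns $(\nabla L_i-\nabla L)/\sqrt\Xi$, and let $W$ be a Brownian motion in $\mathbb R^\Xi$. The SDE approximation of (1) is

$$\mathrm dX_{\eta,\lambda}=-\eta\nabla L(X_{\eta,\lambda})\,\mathrm dt-\eta\lambda X_{\eta,\lambda}\,\mathrm dt+\eta\sigma(X_{\eta,\lambda})\,\mathrm dW.\tag{2}$$

For $T>0$, put

$$t_T=\frac{\ln\big(\frac{2\lambda}{\eta}(e^{2T}-1)+1\big)}{4\eta\lambda},\qquad S=\frac{e^{2T}-1}{2}.\tag{3}$$

**Theorem 1.1** (Informal version of Theorem 5.5). *Start (1) and (2) at a point attracted to a manifold of minimizers along which the noise is non-degenerate. As $\eta\to0$ with $\lambda=O(1)$, the directions of both processes at time $t_T$ have a common limit law. As $T\to\infty$, this law converges exponentially fast to an equilibrium that does not depend on the starting point.*

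The **main contributions** are the following.

1. We prove mixing by a change of clock and an elementary coupling (Section 5). This replaces the Lie brackets, the control system and the case analysis of [1, Appendix F].
2. We derive the diffusion limit from one martingale identity that covers both discrete and continuous time (Sections 3 and 4). This replaces Katzenberger's theorem and the verification of its hypotheses.
3. We recover the main theorem of [1] in full, with a rate, and without its hypotheses of analyticity and $\eta=O(\lambda)$. That analyticity can be dropped was already known [3].

No result of [1] is used. Besides textbook stochastic calculus, the only input is the differentiability of the limit map of gradient flow (Theorem 2.3), a deterministic fact that [1] also takes as given.

## 2 Preliminary

**Notations.** We write $|x|$ for the Euclidean norm, $\bar x=x/|x|$, $\Sigma=\sigma\sigma^\top$ and $\partial^2f[A]=\sum_{ij}A_{ij}\partial_{ij}f$. The total variation distance is $\sup_A|\mu(A)-\nu(A)|$, and $\mathcal W_1$ is the Wasserstein distance. On the probability measures of a compact set, $\mathcal W_1$ is complete and metrizes weak convergence. Positive constants $c,C$ may change from line to line and never depend on $\eta$ or $\lambda$.

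The next two assumptions are in force throughout. Together they are Assumptions 2.1, 2.3 and 5.1 of [1].

**Assumption 2.1.** Every $L_i$ is $\mathcal C^4$ on $\mathbb R^D\setminus\{0\}$ and satisfies $L_i(rx)=L_i(x)$ for $r>0$.

**Assumption 2.2.** $\Gamma\subset\mathbb R^D\setminus\{0\}$ is a $\mathcal C^2$ submanifold of codimension $M\le D-1$, invariant under positive scaling. Its points are local minimizers of $L$ at which $\nabla^2L$ has rank $M$. The manifold $\Gamma_1=\{y\in\Gamma:|y|=1\}$ is compact and connected.

Let $\phi_t$ be the flow of $-\nabla L$. Let $U$ be the set of $x$ for which $\Phi(x)=\lim_{t\to\infty}\phi_t(x)$ exists and belongs to $\Gamma$.

**Theorem 2.3** (Falconer [9]; see also [10, Lemma B.15]). *If $L$ is $\mathcal C^4$ and $\Gamma$ is a $\mathcal C^2$ manifold of local minimizers on which $\operatorname{rank}\nabla^2L=\operatorname{codim}\Gamma$, then $U$ is open and $\Phi$ is $\mathcal C^2$ on $U$.*

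Scale invariance gives $\langle x,\nabla L_i(x)\rangle=0$ and $\nabla L_i(rx)=r^{-1}\nabla L_i(x)$. Hence the flow preserves the norm, and $\phi_t(rx)=r\phi_{t/r^2}(x)$. Also, $\Phi$ is constant along the flow. So $U$ is invariant under scaling, and on $U$,

$$|\Phi(x)|=|x|,\qquad\Phi(rx)=r\Phi(x),\qquad\partial\Phi\,\nabla L=0.\tag{4}$$

### 2.1 A Self-Similar Diffusion on the Manifold of Minimizers

On $\Gamma$, set $b=\frac12\partial^2\Phi[\Sigma]$ and $G=\partial\Phi\,\sigma$. These maps are homogeneous of degrees $-3$ and $-1$. The next lemma is proved in Appendix A.

**Lemma 2.4.** *For $y\in\Gamma$, $\partial\Phi(y)$ is the orthogonal projection onto $T_y\Gamma$. The maps $b$ and $G$ are Lipschitz on $\Gamma_1$.*

Extend $b$ and $G$ to Lipschitz maps on the unit sphere, and then to $\mathbb R^D\setminus\{0\}$ by homogeneity. Let $Y^y$ solve

$$\mathrm dY=b(Y)\,\mathrm ds+G(Y)\,\mathrm dW,\qquad Y(0)=y\in\Gamma.\tag{5}$$

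Theorem 4.2 will show that $Y^y$ exists for all time and stays in $\Gamma$. By the chain rule, the generator of (5) satisfies

$$\mathcal Ag:=\langle b,\nabla g\rangle+\tfrac12\partial^2g[GG^\top]=\tfrac12\partial^2(g\circ\Phi)[\Sigma]\quad\text{on }\Gamma.\tag{6}$$

Homogeneity and uniqueness in law give the self-similarity

$$\big(rY^y(s/r^4)\big)_{s\ge0}\overset d=\big(Y^{ry}(s)\big)_{s\ge0}.\tag{7}$$

## 3 Warm-up: Removing Weight Decay

Fix $T>0$ and start (1) and (2) at $x_{\rm init}\in U$. In Sections 3 and 4, all limits are taken as $\eta\to0$ with $\lambda=O(1)$. In particular $h:=\eta\lambda\to0$. We use the equivalence between WD and an exponentially growing LR, due to Li and Arora [6].

**Discrete time.** By homogeneity, $z_k=(1-h)^{-k}x_{\eta,\lambda}(k)$ satisfies

$$z_{k+1}=z_k-\eta_k\nabla L_{\xi_k}(z_k),\qquad\eta_k=\eta(1-h)^{-2k-1}.\tag{8}$$

Let $s_k=\sum_{j<k}\eta_j^2$, and set $Z(s)=z_k$ and $\gamma(s)=\eta_k$ for $s\in[s_k,s_{k+1})$. Put $\mathbb T=\{s_k:k\ge0\}$ and $s_*=s_{\lfloor t_T\rfloor}$.

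**Continuous time.** Let $s(t)=\int_0^t\eta^2e^{4hu}\,\mathrm du$, and set $Z(s(t))=e^{ht}X_{\eta,\lambda}(t)$ and $\gamma(s(t))=\eta e^{2ht}$. Then, for a Brownian motion $B$,

$$\mathrm dZ=-\gamma^{-1}\nabla L(Z)\,\mathrm ds+\sigma(Z)\,\mathrm dB.\tag{9}$$

Put $\mathbb T=[0,\infty)$ and $s_*=s(t_T)$.

In both cases the direction to be studied is exactly $\bar Z(s_*)$. We need only the following facts about $Z$, proved in Appendix B.

**Lemma 3.1.** *In both cases, $s_*\to S$ and $\epsilon:=\sup_{s\le s_*}\gamma(s)\to0$. There is a constant $R$ such that $|x_{\rm init}|\le|Z|\le R$ on $[0,s_*]$, and the jumps of $Z$ on this interval are at most $C\epsilon$.*

## 4 Convergence to the Limiting Diffusion

**One Identity for Both Dynamics.** Let $\widehat\Sigma=\Sigma+\nabla L\nabla L^\top$ for (8) and $\widehat\Sigma=\Sigma$ for (9). In both cases $\widehat\Sigma=\Sigma$ on $\Gamma$. Let $\zeta\le s_*$ be a $\mathbb T$-valued stopping time up to which $Z$ stays in a fixed compact subset of $U$. For $f\in\mathcal C^2(U)$, the process

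$$f(Z(s\wedge\zeta))-\int_0^{s\wedge\zeta}\Big(-\frac1\gamma\langle\nabla f,\nabla L\rangle(Z)+\frac12\partial^2f[\widehat\Sigma](Z)+e_f\Big)\mathrm du,\qquad s\in\mathbb T,\tag{10}$$

is a martingale, where the error $e_f$ is bounded by a deterministic $o(1)$. For (9) this is Itô's formula, with $e_f=0$. For (8), the $k$-th step lasts for time $\eta_k^2$, and Taylor's formula gives, uniformly on the compact set,

$$\mathbb E[f(z_{k+1})-f(z_k)\mid z_k]=-\eta_k\langle\nabla f,\nabla L\rangle(z_k)+\tfrac12\eta_k^2\,\partial^2f[\widehat\Sigma](z_k)+o(\eta_k^2).$$

**Strategy.** The only large term in (10) is the one with $1/\gamma$. For a Lyapunov function it has a favorable sign, and this keeps $Z$ near $\Gamma$. Our Lyapunov function is the loss after a fixed long stretch of gradient flow, so the initial descent needs no separate analysis.

**Lemma 4.1.** *There are a compact set $\mathcal K\subset U$ and $\mathbb T$-valued stopping times $\zeta\le s_*$ such that $Z\in\mathcal K$ on $[0,\zeta]$ for small $\eta$, and $\mathbb P(\zeta=s_*)\to1$. For every continuous $F:\mathcal K\to\mathbb R$ that vanishes on $\mathcal K\cap\Gamma$,*

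$$\mathbb E\int_0^\zeta|F(Z(u))|\,\mathrm du\to0\qquad\text{and}\qquad\mathbb E|F(Z(\zeta))|\to0.$$

For $f=g\circ\Phi$, the large term vanishes by (4). This cancellation is Katzenberger's idea [4], and it identifies the limit. Both proofs are in Appendix C.

**Theorem 4.2.** *For every $y\in\Gamma$, the solution $Y^y$ is global and stays in $\Gamma$. For both (8) and (9), $Z(s_*)$ converges in distribution to $Y^{\Phi(x_{\rm init})}(S)$.*

## 5 Mixing to Equilibrium

We now add the non-degeneracy condition [1, Assumption 5.2]. By homogeneity it is enough to state it on $\Gamma_1$. The proofs not given in this section are in Appendix D.

**Assumption 5.1.** For every $\theta\in\Gamma_1$, the range of $G(\theta)$ is $T_\theta\Gamma_1$.

If $\Gamma_1$ is a single point, mixing is trivial, so we exclude this case in the next two lemmas. Then Assumption 5.1 and compactness show that $\beta:=\operatorname{tr}\Sigma$ has a positive minimum $\beta_{\min}$ on $\Gamma_1$.

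**Lemma 5.2** (The norm as a clock). *The process $Y=Y^y$ satisfies*

$$\mathrm d|Y|^4=2\beta(\bar Y)\,\mathrm ds,\qquad\mathrm d\bar Y=\frac{b(\bar Y)-\frac12\beta(\bar Y)\bar Y}{|Y|^4}\,\mathrm ds+\frac{G(\bar Y)}{|Y|^2}\,\mathrm dW.\tag{11}$$

*For $a\ge0$, let $\Theta(a)$ be the direction of $Y$ at the time when $|Y|=e^a|y|$. Then, for a Brownian motion $B$,*

$$\mathrm d\Theta=\hat b(\Theta)\,\mathrm da+\hat G(\Theta)\,\mathrm dB,\qquad\hat b(\theta)=\frac{2b(\theta)}{\beta(\theta)}-\theta,\quad\hat G=\sqrt{2/\beta}\,G.\tag{12}$$

The norm does not appear in (12), and the noise spans every tangent space of $\Gamma_1$. Let $p$ be the time-one transition kernel of (12). The next property is classical for smooth elliptic diffusions. We give a direct proof that needs only Lipschitz coefficients.

**Lemma 5.3.** *There is $\kappa\in(0,1)$ such that $\|p(\theta_0,\cdot)-p(\theta_1,\cdot)\|_{\rm TV}\le\kappa$ for all $\theta_0,\theta_1\in\Gamma_1$.*

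It remains to return to the original clock. By (7), running $Y$ for a long time is equivalent to running it for time $1$ from a point near the origin. From there, $Y$ crosses many scales in a very short time, and it forgets its initial direction while doing so.

**Theorem 5.4.** *Under Assumptions 2.1, 2.2 and 5.1, there are a probability measure $\pi$ on $\Gamma_1$ and constants $C,\alpha>0$ such that, for all $y\in\Gamma$ and $s>0$,*

$$\mathcal W_1\big(\operatorname{Law}\bar Y^y(s),\pi\big)\le C\,(|y|^4/s)^\alpha.$$

The main theorem follows.

**Theorem 5.5** (Fast mixing). *Under Assumptions 2.1, 2.2 and 5.1, start (1) and (2) at $x_{\rm init}\in U$. For every $T>0$, as $\eta\to0$ with $\lambda=O(1)$, the directions $\bar x_{\eta,\lambda}(\lfloor t_T\rfloor)$ and $\bar X_{\eta,\lambda}(t_T)$ converge in distribution to one law $\mu_{T,x_{\rm init}}$. There are a probability measure $\pi$ on $\Gamma_1$ and constants $C,\alpha>0$, all independent of $x_{\rm init}$ and $T$, such that*

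$$\mathcal W_1(\mu_{T,x_{\rm init}},\pi)\le C\Big(\frac{|x_{\rm init}|^4}{e^{2T}-1}\Big)^{\alpha}.$$

*In particular, $\mu_{T,x_{\rm init}}\to\pi$ weakly as $T\to\infty$.*

*Proof.* Each of the two directions equals the corresponding $\bar Z(s_*)$. By Theorem 4.2, both converge to $\mu_{T,x_{\rm init}}:=\operatorname{Law}\bar Y^{\Phi(x_{\rm init})}(S)$. Apply Theorem 5.4 with $s=S$, using $|\Phi(x_{\rm init})|=|x_{\rm init}|$. ∎

In the regime of [1], $\eta\lambda\to0$ and $\eta=O(\lambda)$, so $\eta^2=O(\eta\lambda)\to0$. Thus Theorem 5.5 contains [1, Theorem 5.5].

## 6 Related Work

**Fast Equilibrium Conjecture.** Wang and Wang [13] studied the conjecture of [2] for isolated minimizers. The closest work is [1], and several of our ingredients have counterparts there. Its Theorem 3.2 relates the limits with and without WD, its Lemma F.9 gives the norm dynamics, and its Appendix F.3 makes a deterministic time change when $\beta$ is constant on $\Gamma_1$. The random clock of Lemma 5.2 handles every $\beta$ at once. Li, Wang and Wang [3] later removed the analyticity and single-basin assumptions, and showed that trajectories remain in their basin for an exponentially long time. We do not address that longer time scale. To our knowledge, self-similarity has not previously been used to reduce the mixing step to an elliptic problem.

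**Diffusion Limits Near a Manifold.** Katzenberger [4] combined a Lyapunov function with the map $\Phi$ for general semimartingale noise. His theorem was brought to SGD in [5] and applied to other kinds of noise in [14]. Section 4 follows the same plan through the martingale problem [17]. It is short because scale invariance bounds the norm deterministically. The computation in Lemma 2.4 is a variant of the one in [5].

**Self-Similarity and Coupling.** Our clock is a form of the Lamperti–Kiu time change [7, 8]. Starting a self-similar process at the origin by studying its exit from small balls is an established method [15, 16]. In general it requires fluctuation theory, which we avoid because the norm is continuous and increasing. The proof of Lemma 5.3 uses Bismut's idea of trading a change of starting point for a shift of the noise [11], in the spirit of coupling by change of measure [12].

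## 7 Conclusion and Future Work

Fast mixing of SGD+WD reduces to the mixing of an elliptic diffusion on $\Gamma_1$, indexed by the logarithm of the norm. We have not reproved two results of [1] that lie outside its main theorem: convergence of the limiting diffusion in total variation, and the extension to bracket-generating noise. It would be interesting to bound $\alpha$ in terms of the architecture and the data.

## A Preliminaries

Besides Itô's formula, time changes and Girsanov's theorem, we use two textbook facts.

**Uniqueness** [17, Chapter 5]. An SDE with locally Lipschitz coefficients on an open set has a pathwise unique, strong Markov solution up to its exit time. Suppose a continuous process starts at the same point, stays in a compact subset of the domain, and solves the martingale problem of the generator on $\mathcal C_c^\infty$. Then it has the law of that solution.

**Tightness** (a case of Aldous's criterion; [18, Chapter VI]). Let $Y_n=y+A_n+N_n$, where $A_n$ is adapted, $N_n$ is a martingale, and both start at $0$. Let $\epsilon_n\to0$. Suppose the variation of $A_n$ and the predictable quadratic variation of $N_n$ over every interval $[u,s]$ are at most $C(s-u)+\epsilon_n$, and the jumps of $Y_n$ are at most $\epsilon_n$. Then $(Y_n)$ is tight in Skorokhod space and its limit points are continuous.

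*Proof of Lemma 2.4.* Let $H=\nabla^2L$. On $\Gamma$, $H$ is positive semidefinite. Its kernel contains $T_y\Gamma$ because $\nabla L=0$ on $\Gamma$, and equals $T_y\Gamma$ by the rank condition. Near $\Gamma$, let $P$ be the spectral projection of $H$ for its $D-M$ smallest eigenvalues. The spectral gap makes $P$ a $\mathcal C^2$ function, and on $\Gamma$ it is the tangent projection.

Write $Q=\partial^2\Phi$, viewed as a symmetric bilinear map. Differentiating the last identity in (4) gives

$$Q[u,\nabla L]+\partial\Phi\,Hu=0\quad\text{on }U.\tag{13}$$

So on $\Gamma$, $\partial\Phi$ kills the range of $H$, which is the normal space. It fixes tangent vectors because $\Phi$ fixes $\Gamma$. Hence $\partial\Phi=P$ on $\Gamma$, and differentiating along $\Gamma$ gives $Q[Pu,v]=(\partial_{Pu}P)v$.

Next differentiate (13) at a point of $\Gamma$ in any direction $v$. Continuity of $Q$ suffices for this, since $\nabla L$ vanishes at that point. We get $Q[u,Hv]+Q[Hu,v]=-P(\partial_vH)u$. Therefore, on $\Gamma$,

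$$Q[(H+P)u,v]+Q[u,(H+P)v]=(\partial_{Pu}P)v+(\partial_{Pv}P)u-P(\partial_vH)u.$$

This linear system for $Q$ is invertible, as one sees in an eigenbasis of the positive definite matrix $H+P$. Its data are $\mathcal C^1$ near $\Gamma$. So $Q|_\Gamma$, and hence $b$, is the restriction of a $\mathcal C^1$ map. The same holds for $G=\partial\Phi\,\sigma$. Both are therefore Lipschitz on the compact set $\Gamma_1$. ∎

## B Omitted Proof for Section 3

*Proof of Lemma 3.1.* By (3), $\eta^2e^{4ht_T}=\eta^2+4Sh\to0$ and $\int_0^{t_T}\eta^2e^{4ht}\,\mathrm dt=S$. This gives both limits in continuous time.

In discrete time, for $k\le t_T$ and $t\in[k,k+1)$,

$$\ln\frac{\eta_k^2}{\eta^2e^{4ht}}=O(h+h^2t_T),\qquad h^2t_T=\frac h4\ln\Big(1+\frac{4S\lambda^2}{h}\Big)\to0.$$

Thus $\epsilon^2=(1+o(1))(\eta^2+4Sh)\to0$ and $s_*=(1+o(1))\int_0^{\lfloor t_T\rfloor}\eta^2e^{4ht}\,\mathrm dt\to S$.

Since every $\nabla L_i(z)$ is orthogonal to $z$, the two dynamics satisfy, respectively,

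$$|z_{k+1}|^2=|z_k|^2+\eta_k^2|\nabla L_{\xi_k}(z_k)|^2,\qquad\mathrm d|Z|^2=\operatorname{tr}\Sigma(Z)\,\mathrm ds.$$

So $|Z|$ is nondecreasing. The gradients are bounded on $\{|z|\ge|x_{\rm init}|\}$. This gives $|Z(s)|^2\le|x_{\rm init}|^2+Cs$ and the bound on the jumps. It also shows that (2) has a global solution. ∎

## C Omitted Proofs for Section 4

*Proof of Lemma 4.1.*

**Step 1: a Lyapunov function.** The loss is constant on the connected critical manifold $\Gamma$, and we normalize this constant to $0$. For a unit vector $\theta$, let $d(\theta)=\operatorname{dist}(\theta,\Gamma)$. Expand $L$ and $\nabla L$ about a nearest point of $\Gamma$. The displacement is normal to $\Gamma$, and the Hessian is positive definite on normal vectors. By compactness of $\Gamma_1$, there is $\rho>0$ such that

$$d(\theta)\le2\rho\quad\Longrightarrow\quad\theta\in U\ \text{ and }\ c\,d(\theta)^2\le L(\theta)\le C|\nabla L(\theta)|^2.$$

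Choose $\delta>0$ such that $L\ge2\delta$ where $\rho\le d\le2\rho$. Since $x_{\rm init}\in U$, we can fix $t_0$ such that the map $\psi(z)=\phi_{t_0}(\bar z)$ satisfies $d(\psi(x_{\rm init}))<\rho$ and $L(\psi(x_{\rm init}))<\delta$. Define

$$V=L\circ\psi,\qquad\mathcal K=\{z:\ |x_{\rm init}|\le|z|\le R,\ d(\psi(z))\le2\rho\},$$

$$\zeta=s_*\wedge\inf\{s:\ d(\psi(Z(s)))\ge\rho\}.$$

Then $\mathcal K$ is a compact subset of $U$. By Lemma 3.1, $Z\in\mathcal K$ on $[0,\zeta]$ once $\epsilon$ is small. On $\mathcal K$, the function $V$ is nonnegative and vanishes exactly on $\Gamma$, because the flow is injective and fixes $\Gamma$. Differentiating $V(\phi_t(z))=L(\phi_{t_0+t/|z|^2}(\bar z))$ at $t=0$ gives

$$\langle\nabla V,\nabla L\rangle(z)=|z|^{-2}|\nabla L(\psi(z))|^2\ge cV(z)\quad\text{on }\mathcal K.\tag{14}$$

**Step 2: two test functions.** Take $f=V$ in (10). By (14) and $\gamma\le\epsilon$,

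$$\mathbb E\int_0^\zeta V(Z(u))\,\mathrm du\le C\epsilon.\tag{15}$$

Next fix $a>0$ and take $f_a=w^3$, where $w=(V-a)_+$. This function is $\mathcal C^2$. On $\mathcal K$ it satisfies $\langle\nabla f_a,\nabla L\rangle\ge3caw^2$ and $|\partial^2f_a|\le Cw$. The integrand in (10) is therefore at most

$$-\frac{3caw^2}{\epsilon}+Cw+o(1)\le\frac{C^2\epsilon}{12ca}+o(1)=o(1).$$

Hence, uniformly in $u\in\mathbb T$,

$$\mathbb Ef_a(Z(\zeta))\le\mathbb Ef_a(Z(u\wedge\zeta))+o(1).\tag{16}$$

**Step 3: conclusion.** We have $f_\delta(x_{\rm init})=0$, while $f_\delta(Z(\zeta))\ge\delta^3$ on $\{\zeta<s_*\}$. So (16) with $u=0$ gives $\mathbb P(\zeta<s_*)\to0$.

Together with (15), this shows that $\int_0^{s_*}\mathbb EV(Z(u\wedge\zeta))\,\mathrm du\to0$. Since $s_*\to S>0$, there are deterministic times $u=u(\eta,\lambda)\in\mathbb T$ with $\mathbb EV(Z(u\wedge\zeta))\to0$. As $f_a\le CV$ on $\mathcal K$, (16) gives $\mathbb Ef_a(Z(\zeta))\to0$ for every $a>0$. Thus $\mathbb EV(Z(\zeta))\to0$.

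This proves both limits for $F=V$. For general $F$ and every $a>0$, compactness gives $|F|\le a+C_aV$ on $\mathcal K$, and the claim follows. ∎

*Proof of Theorem 4.2.* Let $Y_\eta(s)=\Phi(Z(s\wedge\zeta))$. Apply (10) to the coordinates of $\Phi$. The term with $1/\gamma$ vanishes by (4), so $Y_\eta$ is a martingale plus a drift whose variation over $[u,s]$ is at most $C(s-u+\epsilon^2)$. The predictable quadratic variation obeys the same bound: for (8) the $k$-th increment is $O(\eta_k)$, and for (9) the matrix $\partial\Phi\,\sigma$ is bounded on $\mathcal K$. Hence $Y_\eta$ is tight along any sequence of parameters. Its limit points are continuous, start at $\Phi(x_{\rm init})$, and take values in the compact set $\Phi(\mathcal K)\subset\Gamma$.

For $g\in\mathcal C_c^\infty(\mathbb R^D)$, apply (10) to $g\circ\Phi$. Again the term with $1/\gamma$ vanishes. By (6), the continuous function

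$$F=\tfrac12\partial^2(g\circ\Phi)[\widehat\Sigma]-(\mathcal Ag)\circ\Phi$$

is zero on $\Gamma$. Also $\mathbb E|\zeta-S|\to0$, and the gaps of $\mathbb T$ in $[0,s_*]$ are at most $\epsilon^2$. So by Lemma 4.1,

$$g(Y_\eta(s))-\int_0^{s\wedge S}\mathcal Ag(Y_\eta(u))\,\mathrm du$$

differs from a martingale by $o(1)$ in $L^1$, uniformly in $s$. This functional of the path is bounded, and it is continuous at continuous paths. Hence it is a martingale under every limit law.

Every limit point therefore solves the martingale problem for $\mathcal A$ on $[0,S]$ and is constant afterwards. By uniqueness, it has the law of $Y^{\Phi(x_{\rm init})}(\cdot\wedge S)$. Since $S>0$ is arbitrary and $x_{\rm init}$ may be any point of $\Gamma$, the first assertion follows.

For small $\eta$ we have $\Phi(Z(\zeta))=Y_\eta(S+1)$, which converges in distribution to $Y^{\Phi(x_{\rm init})}(S)$. Finally, Lemma 4.1 with $F(z)=|z-\Phi(z)|$ shows that $Z(s_*)-\Phi(Z(\zeta))\to0$ in probability. ∎

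## D Omitted Proofs for Section 5

*Proof of Lemma 5.2.* For $g=|\cdot|^2$ we have $g\circ\Phi=g$, so (6) gives $\mathcal Ag=\beta$ on $\Gamma$. Since $y\in T_y\Gamma$, Lemma 2.4 gives $y^\top G(y)=y^\top\sigma(y)=0$. Therefore

$$\mathrm d|Y|^2=\beta(Y)\,\mathrm ds=|Y|^{-2}\beta(\bar Y)\,\mathrm ds.$$

The product rule and homogeneity yield (11). The clock $a=\ln(|Y|/|y|)$ increases strictly to infinity, with $\mathrm da=\beta(\bar Y)\,\mathrm ds/(2|Y|^4)$. Changing time in (11) gives (12). ∎

*Proof of Lemma 5.3.* Extend $\hat b$ and $\hat G$ to bounded Lipschitz maps on $\mathbb R^D$. Let $\Theta^\theta$ solve (12) from $\theta\in\Gamma_1$, with the same Brownian motion $B$ for all $\theta$. These solutions stay in $\Gamma_1$, by Lemma 5.2 and uniqueness in law. Gronwall's inequality gives

$$\|\Theta^\theta(t)-\Theta^{\theta'}(t)\|_{L^2}\le C|\theta-\theta'|,\qquad t\le1.\tag{17}$$

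Since $\Gamma_1$ is a compact connected manifold, we can join $\theta_0$ to $\theta_1$ by a $C$-Lipschitz path $(\theta_t)_{t\in[0,1]}$ in $\Gamma_1$. Here and below, the constants do not depend on $\theta_0,\theta_1$.

**Step 1: slide the starting point.** The process $\Lambda(t)=\Theta^{\theta_t}(t)$ starts at $\theta_0$ and ends at $\Theta^{\theta_1}(1)$. We claim that, for some progressive process $v$,

$$\mathrm d\Lambda=(\hat b(\Lambda)+v)\,\mathrm dt+\hat G(\Lambda)\,\mathrm dB,\qquad\mathbb E\int_0^1|v|^2\,\mathrm dt\le C.\tag{18}$$

Let $\Lambda_n(t)=\Theta^{\theta_{j/n}}(t)$ for $t\in[j/n,(j+1)/n)$. This process solves (12) except for a jump $J_j$ at each time $j/n$. We set $J_0=0$, and (17) gives $\|J_j\|_{L^2}\le C/n$. Put $v_n=nJ_j$ on $[j/n,(j+1)/n)$. Then

$$\Lambda_n(t)=\theta_0+\int_0^t(\hat b(\Lambda_n)+v_n)\,\mathrm ds+\int_0^t\hat G(\Lambda_n)\,\mathrm dB+O_{L^2}(1/n).$$

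By (17), $\Lambda_n(t)\to\Lambda(t)$ in $L^2$, uniformly in $t$. The $v_n$ are bounded in the Hilbert space of square-integrable progressive processes, so a subsequence converges weakly to some $v$. Taking weak limits in the display proves (18) for a continuous version of $\Lambda$.

**Step 2: the extra drift is tangent.** The map $\Pi(z)=\Phi(z)/|z|$ is a $\mathcal C^2$ retraction of $U$ onto $\Gamma_1$. Apply Itô's formula to $\Pi(\Lambda)=\Lambda$ and compare drifts. Almost surely, for almost every $t$,

$$(I-\partial\Pi)(\hat b+v)=\tfrac12\partial^2\Pi[\hat G\hat G^\top]\quad\text{at }\Lambda(t).$$

The same argument for $\Theta^\theta$, with $t\downarrow0$, gives this identity with $v=0$ at every $\theta\in\Gamma_1$. Subtracting, $v=\partial\Pi(\Lambda)v\in T_\Lambda\Gamma_1$.

By Assumption 5.1, $v=\hat G(\Lambda)u$ with $u=\hat G(\Lambda)^\dagger v$. The pseudoinverse $\hat G^\dagger$ is bounded on $\Gamma_1$, since $\hat G$ is continuous and has constant rank there. So $\mathbb E\int_0^1|u|^2\,\mathrm dt\le m$ for a constant $m>0$.

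**Step 3: remove the extra drift.** Let $\tilde u$ equal $u$ until $\int_0^t|u|^2$ reaches $4m$, and $0$ afterwards. By Markov's inequality, this level is reached with probability at most $1/4$. By Girsanov's theorem, $\tilde B=B+\int_0^\cdot\tilde u\,\mathrm dt$ is a Brownian motion under

$$\mathrm d\mathbb Q=\exp\Big(-\int_0^1\tilde u\cdot\mathrm dB-\frac12\int_0^1|\tilde u|^2\,\mathrm dt\Big)\mathrm d\mathbb P,$$

and $\mathbb E_{\mathbb Q}[(\mathrm d\mathbb P/\mathrm d\mathbb Q)^2]\le e^{4m}$.

Let $\tilde\Lambda$ solve (12) from $\theta_0$, driven by $\tilde B$. By (18) and pathwise uniqueness, $\tilde\Lambda=\Lambda$ until the level $4m$ is reached. For a Borel set $A$, the Cauchy–Schwarz inequality now gives

$$p(\theta_1,A)-\tfrac14\le\mathbb P(\tilde\Lambda(1)\in A)\le e^{2m}\,\mathbb Q(\tilde\Lambda(1)\in A)^{1/2}=e^{2m}p(\theta_0,A)^{1/2}.$$

So either $p(\theta_1,A)<1/2$ or $p(\theta_0,A)\ge e^{-4m}/16$. In both cases $p(\theta_1,A)-p(\theta_0,A)\le\kappa:=1-e^{-4m}/16$. ∎

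*Proof of Theorem 5.4.* We may assume that $\Gamma_1$ is not a point. Let $\nu_y=\operatorname{Law}\bar Y^y(1)$. By (7), $\bar Y^y(s)$ has law $\nu_{s^{-1/4}y}$, so it suffices to treat $s=1$.

Fix an integer $n\ge0$ and points $y,y'\in\Gamma$ of norm at most $e^{-2n}$. Let $\tau,\tau'$ be the times at which $Y^y,Y^{y'}$ reach norm $e^{-n}$. Between the norms $e^{-2n}$ and $e^{-n}$, each direction makes $n$ steps of the kernel $p$. By Lemma 5.3, each step contracts total variation by the factor $\kappa$. So the laws of $Y^y(\tau)$ and $Y^{y'}(\tau')$ are within $\kappa^n$ in total variation. By the strong Markov property, so are the laws of $Y^y(\tau+1)$ and $Y^{y'}(\tau'+1)$.

By (11), $|Y^y(s)|^4\ge2\beta_{\min}s$. It follows that $\tau\le Ce^{-4n}$, and that the coefficients of $\mathrm d\bar Y^y$ are bounded for $s\ge1$, uniformly in $y$. Doob's inequality gives

$$\mathbb E|\bar Y^y(\tau+1)-\bar Y^y(1)|\le\mathbb E\sup_{0\le s\le Ce^{-4n}}|\bar Y^y(1+s)-\bar Y^y(1)|\le Ce^{-2n}.$$

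The same holds for $y'$. Since $\Gamma_1$ has diameter at most $2$,

$$\mathcal W_1(\nu_y,\nu_{y'})\le2\kappa^n+Ce^{-2n}.$$

Thus $\nu_y$ is Cauchy as $y\to0$ in $\Gamma$. Call its limit $\pi$. For $|y|\le1$, take $n=\lfloor\frac12\ln(1/|y|)\rfloor$ and let $y'\to0$. This gives $\mathcal W_1(\nu_y,\pi)\le C|y|^{4\alpha}$ for some $\alpha>0$. For $|y|>1$ the bound is trivial. ∎

**Remark D.1.** The support of $\pi$ is all of $\Gamma_1$. To see this when $\Gamma_1$ is not a point, let $f\ge0$ be continuous with $f(\theta_1)>0$, and put $A=\{f>f(\theta_1)/2\}$. Choose $t\in(0,1]$ with $\mathbb P(\Theta^{\theta_1}(t)\in A)\ge1/2$. The proof of Lemma 5.3, run on $[0,t]$, gives $\inf_\theta\mathbb P(\Theta^\theta(t)\in A)>0$. By the Markov property, $\mathbb Ef(\Theta(a))\ge c$ for all $a\ge t$. For $|y|=1$, (11) shows that $\mathrm da$ is comparable to $\mathrm ds/(1+s)$, with deterministic constants. Hence

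$$\int_0^r\mathbb Ef(\bar Y^y(s))\,\frac{\mathrm ds}{1+s}\ge c\ln(1+r)-C.$$

Dividing by $\ln(1+r)$ and letting $r\to\infty$ gives $\int f\,\mathrm d\pi>0$.
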